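# The price of attaining the Kubo–Mori–Bogoljubov bound in quantum estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi showed that a weakly consistent quantum estimator can reach the large deviation bound given by the Kubo–Mori–Bogoljubov (KMB) Fisher information at one prescribed parameter value. We ask how well such an estimator can perform at neighbouring values. For regular one-parameter families of full-rank states in finite dimension, we determine, up to family-dependent constants, the best local worst-case exponent compatible with losing a fraction $\delta$ of the KMB bound at an interior point. It is governed by how closely, and how soon, the modular flow of the state reverses the tangent vector. At $\delta=0$ it vanishes exactly when an arithmetic condition holds. For a qubit at $\delta=0$, with the worst case taken within one error tolerance of the point, it equals half the Fisher information of the eigenvalues. When it vanishes at $\delta=0$, it recovers as $\delta^{2/3}$ for a qubit, and as $(\log 1/\delta)^{-2}$ for an explicit three-level family.

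## 1. Introduction

Fisher information has several quantum analogues. Let $\{\rho_\theta\}$ be a family of states, and put $\sigma=\rho_0=\sum_jp_j|j\rangle\langle j|$ and $X=d\rho_\theta/d\theta|_{\theta=0}$. The symmetric logarithmic derivative (SLD) Fisher information and the KMB Fisher information at $\theta=0$ are

$$
J=\sum_{j,k}\frac{2|X_{jk}|^2}{p_j+p_k},\qquad
\tilde J=\sum_{j,k}m_{jk}|X_{jk}|^2,\qquad m_{jk}=\frac{\log p_j-\log p_k}{p_j-p_k},
$$

where $m_{jk}=1/p_j$ if $p_j=p_k$.

Following Nagaoka, Hayashi [1] compared them within Bahadur's large deviation theory [2]. He proved that $J/2$ is the bound for estimators satisfying a uniformity condition, whereas the larger value $\tilde J/2$ can be attained at one point by a weakly consistent estimator. His superefficient estimator is tailored to that point, and no error exponent is established for it elsewhere.

This suggests a question. **If an estimator attains, or nearly attains, the KMB bound at one point, how small can its errors be at the neighbouring points?** Classically there is no conflict, because a single estimator attains Bahadur's bound throughout a regular model. We show that in the quantum case the conflict can be complete. For the equatorial spin 1/2 family of [1], every estimator that attains the KMB bound has local worst-case exponent zero. We then determine the whole trade-off, up to constant factors, for all regular full-rank families in finite dimension.

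For mean square error, the cost of superefficiency is a classical subject [3, 4], and its quantum theory is developed in [5]. For large deviations, worst-case exponents without a superefficiency constraint are studied in [6]. Keyl [7] found the rate function of a covariant state estimator. Grootveld et al. [8] proved that it is optimal among covariant estimators. They also showed that the relative entropy rate can be approached at a prescribed pair of states by reserving a small fraction of the sample for a separate estimate. To our knowledge, the trade-off itself has not been studied.

Our converse rests on the fact that one test cannot always be optimal against several alternatives. This was shown in [9], and by means of operator geometric means in [10, 11]. We need a quantitative form that remains effective for arbitrarily close states.

Section 2 fixes the setting, and section 3 states the results. Sections 4 and 5 prove the upper bounds, and section 6 constructs the estimators. Four lemmas are proved in the appendices.

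## 2. Review of the large deviation bounds

The following assumption is in force throughout.

**[Assumption]:** The Hilbert space $\mathcal H$ has finite dimension $d$. The parameter set $\Theta$ is a compact interval with $0$ in its interior. The map $\theta\mapsto\rho_\theta$ is $C^1$ and one-to-one, $\rho_\theta>0$, and $X\ne0$.

An estimator is a sequence $\vec M=\{M^n\}$ of POVMs on $\mathcal H^{\otimes n}$ with real outcome $\hat\theta$. It is *weakly consistent* if $\mathrm P_\theta\{|\hat\theta-\theta|>\epsilon\}\to0$ for all $\theta$ and $\epsilon>0$.

The *exponent* of a sequence of probabilities $P_n$ means $\liminf_n(-n^{-1}\log P_n)$. Let $\beta(\vec M,\theta,\epsilon)$ be the exponent of $\mathrm P_\theta\{|\hat\theta-\theta|>\epsilon\}$, and put

$$
\alpha(\vec M)=\liminf_{\epsilon\to0}\epsilon^{-2}\beta(\vec M,0,\epsilon).
$$

These are the underlined quantities of [1].

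Every weakly consistent estimator satisfies $\alpha\le\tilde J/2$, and equality is possible [1, Theorems 2 and 13]. Under Hayashi's strong consistency condition, $\alpha\le J/2$ [1, Theorem 6].

We write $D(\rho\|\tau)=\operatorname{Tr}\rho(\log\rho-\log\tau)$ and $D(\theta)=D(\rho_\theta\|\sigma)$, and we put

$$
b_{jk}=\log\frac{p_j}{p_k},\qquad B=\max_{j,k}b_{jk},\qquad
\kappa(b)=\frac b2\coth\frac b2,\qquad c_B=\frac{B}{1-e^{-B}}=\kappa(B)+\frac B2 .
$$

Both $\kappa$ and $c_B$ equal $1$ at zero. The KMB norm and the modular flow of $\sigma$ are

$$
\|A\|^2=\sum_{j,k}m_{jk}|A_{jk}|^2,\qquad A^{(t)}=\sigma^{it}A\sigma^{-it}.
$$

The flow preserves this norm, and $\|A^{(t)}-A\|\le B|t|\,\|A\|$. We write $\|\cdot\|_2$ for Hilbert space and Hilbert–Schmidt norms, and $\|\cdot\|_\infty$ for the operator norm. The letters $c,C$ denote positive constants that depend only on the family.

## 3. Outline of main results

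**Definition 1.** For $K>0$, the *local worst-case exponent* of an estimator is

$$
\gamma_K(\vec M)=\liminf_{\epsilon\to0}\ \epsilon^{-2}\inf_{|\theta|\le K\epsilon}\beta(\vec M,\theta,\epsilon).
$$

For $0\le\delta\le1$, put

$$
\Gamma_K(\delta)=\sup\{\gamma_K(\vec M):\ \vec M\text{ is weakly consistent and }\alpha(\vec M)\ge(1-\delta)\tilde J/2\}.
$$

Note that $\gamma_K\le\alpha$ and that $\gamma_K$ is nonincreasing in $K$. The answer to our question is expressed through

$$
N(t)=\tfrac12\|X+X^{(t)}\|=\Big(\sum_{j,k}m_{jk}|X_{jk}|^2\cos^2\frac{tb_{jk}}2\Big)^{1/2},
$$

which is small when the flow nearly reverses $X$ at time $t$.

**Theorem 2.** *For all $K\ge1/2$ and $0\le\delta\le1$,*

$$
c\,\Phi(\delta)\le\Gamma_K(\delta)\le C\,\Phi(\delta),\qquad
\Phi(\delta)=\inf_{t\in\mathbb R}\Big\{N(t)^2+\big(\delta e^{2\pi|t|}\big)^{2/3}\Big\}.
$$

*The constants do not depend on $K$ or $\delta$.*

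At $\delta=0$ the constants can be made explicit. Put

$$
H=\inf_tN(t)^2,\qquad J_c=\sum_{j,k:\,p_j=p_k}\frac{|X_{jk}|^2}{p_j}.
$$

The quantity $J_c$ comes from the part of $X$ that commutes with $\sigma$. For nondegenerate $\sigma$, it is the classical Fisher information of the eigenvalues of $\rho_\theta$.

**Theorem 3.** *Let $K\ge1/2$. Then*

$$
\frac{H}{2c_B}\le\Gamma_K(0)\le\frac H2 .
$$

*If $K\le1$ or $B\le2\sqrt3$, then also $\Gamma_K(0)\ge J_c/2$. Under either of these two conditions, every qubit family satisfies*

$$
\Gamma_K(0)=J_c/2 .
$$

The last statement follows from the others because $H=J_c$ when $d=2$: take $t=\pi/B$ if $B>0$. For a qubit, the condition $B\le2\sqrt3$ covers Bloch radii up to $\tanh\sqrt3=0.939\ldots$. In these cases, attaining the KMB bound costs exactly the noncommutative part of the information.

**Corollary 4.** *Let $K\ge1/2$. Then $\Gamma_K(0)>0$ if and only if there are an odd number $l$ and nonzero entries $X_{j_1k_1},\dots,X_{j_lk_l}$, with repetitions allowed, such that*

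$$
p_{j_1}\cdots p_{j_l}=p_{k_1}\cdots p_{k_l}.
$$

*Proof.* We have $H=0$ exactly when the numbers $tb_{jk}$ with $X_{jk}\ne0$ can be brought simultaneously arbitrarily close to $\pi$ modulo $2\pi$. By Kronecker's theorem, this holds exactly when every integer relation $\sum n_{jk}b_{jk}=0$ among these frequencies has $\sum n_{jk}$ even. Since $b_{kj}=-b_{jk}$, it suffices to consider $n_{jk}\ge0$. Now apply Theorem 3. ∎

For instance, $X_{12}X_{23}X_{31}\ne0$ implies $\Gamma_K(0)>0$. The next two families have $\Gamma_K(0)=0$.

**Example 1 [Equatorial spin 1/2 family].** For $0<r<1$ and $|\theta|\le1$, let

$$
\rho_\theta=\frac12\begin{pmatrix}1+r\cos\theta&r\sin\theta\\ r\sin\theta&1-r\cos\theta\end{pmatrix}.
$$

Then $\rho_\theta^{(\pi/B)}=\rho_{-\theta}$, so $N(\pi/B)=0$ and $\Gamma_K(\delta)\asymp\delta^{2/3}$. The same order holds for every qubit family with $J_c=0$. For comparison, a separate estimate made from $\delta n$ copies has exponent only of order $\delta$.

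**Example 2 [A three-level family].** Let $\xi$ be the golden ratio, $\sigma\propto\operatorname{diag}(e^\xi,1,e^{-1})$, and $\rho_\theta=\sigma+\theta X$ for small $|\theta|$. Take $X_{12}=X_{21}=X_{23}=X_{32}=1$ and all other entries zero. Then

$$
N(t)^2\asymp\cos^2(\xi t/2)+\cos^2(t/2).
$$

Since $|\xi k-l|\ge c/|k|$ for integers $l$ and $k\ne0$, we have $N(t)\ge c/(1+|t|)$. Conversely, $N(\pi k)\le C/k$ when $k$ is the first of two consecutive odd Fibonacci numbers, and such $k$ grow geometrically. Hence $\Gamma_K(\delta)\asymp(\log1/\delta)^{-2}$ as $\delta\to0$.

## 4. The bound for a sequence of tests

Let $0\le T_n\le I$ act on $\mathcal H^{\otimes n}$, and let $E(\tau)$ be the exponent of $\operatorname{Tr}T_n\tau^{\otimes n}$. If $\tau\le a\tau'$, then $E(\tau')\le E(\tau)+\log a$. Hence $E$ is continuous on the full-rank states as soon as it is finite at one of them.

The following lemma adds a remainder term to the converse part of quantum Stein's lemma. Its proof uses Hirschman's form of the three-lines theorem [12], in the manner of the multivariate trace inequalities of [13].

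**Lemma 5.** *If $\rho>0$ and $\operatorname{Tr}T_n\rho^{\otimes n}\to1$, then*

$$
E(\sigma)+\frac\pi2\int_{\mathbb R}\frac{E(\rho^{(t)})}{\sinh^2\pi t}\,dt\le D(\rho\|\sigma).
$$

*Proof.* Put $E_n(\tau)=-n^{-1}\log\operatorname{Tr}T_n\tau^{\otimes n}\ge0$. For large $n$, the function

$$
u_n(z)=\frac1n\log\big\|T_n^{1/2}(\sigma^z\rho^{1/2-z})^{\otimes n}\big\|_2^2
$$

is subharmonic, continuous and bounded on $0\le\operatorname{Re}z\le1/2$. Its boundary values are

$$
u_n(it)=-E_n(\rho^{(t)}),\qquad u_n(\tfrac12+it)=-E_n(\sigma).
$$

For $0<s<1$, define $Q_s=\operatorname{Tr}\sigma^s\rho^{1-s}$ and $\tau_s=\sigma^{s/2}\rho^{1-s}\sigma^{s/2}/Q_s$. Then $u_n(s/2)=\log Q_s-E_n(\tau_s)$. Bounding $u_n(s/2)$ by its Poisson integral gives

$$
sE_n(\sigma)+\int_{\mathbb R}\frac{\sin\pi s}{\cosh2\pi t-\cos\pi s}\,E_n(\rho^{(t)})\,dt\le E_n(\tau_s)-\log Q_s. \tag{1}
$$

Monotonicity of the relative entropy under the measurement $\{T_n,I-T_n\}$ yields

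$$
(\operatorname{Tr}T_n\rho^{\otimes n})\,E_n(\tau_s)\le D(\rho\|\tau_s)+n^{-1}\log2.
$$

As $s\to0$, we have $\tau_s=\rho+O(s)$, so $D(\rho\|\tau_s)=O(s^2)$. Also $-\log Q_s=sD(\rho\|\sigma)+O(s^2)$. In (1), let $n\to\infty$, divide by $s$, and let $s\to0$. Fatou's lemma applies to both limits and gives the claim. ∎

To compare $E$ at nearby states, we use the sandwiched Rényi divergence [14] of order $1/(1+s)$:

$$
D_s(\rho\|\tau)=-\frac{1+s}{s}\log\operatorname{Tr}\big(\tau^{s/2}\rho\,\tau^{s/2}\big)^{1/(1+s)},\qquad s>-1.
$$

It is additive and tends to $D_0:=D$ as $s\to0$. For $-1<s<0$ it is monotone under measurements [15]. Applying this to $\{T_n,I-T_n\}$ and keeping the first outcome gives

$$
E(\tau)\le u^{-1}E(\rho)+D_{-u}(\rho\|\tau),\qquad 0<u<1, \tag{2}
$$

for any full-rank $\rho$ and $\tau$. The local expansion of $D_s$ is known [16]. Appendix A derives it in the form we need.

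**Lemma 6.** *For fixed $s>-1$, as the states $\rho$ and $\tau$ tend to $\sigma$,*

$$
D_s(\rho\|\tau)=\Big(\frac12+o(1)\Big)\sum_{j,k}\frac{m_{jk}|(\rho-\tau)_{jk}|^2}{\kappa(sb_{jk})+s\kappa(b_{jk})}.
$$

## 5. The bound for superefficient estimators

**Theorem 7.** *For every weakly consistent estimator and every $K\ge1/2$,*

$$
\alpha+\frac{\pi}{\kappa(B)}\int_{\mathbb R}\frac{\big(\sqrt{2\gamma_K}-N(t)\big)_+^2}{\sinh^2\pi t}\,dt\le\frac{\tilde J}2. \tag{3}
$$

*Proof.* Let $x>0$ tend to zero along a sequence, and let $E_x$ be the exponent function of the tests $T_n=M^n\{\hat\theta>x\}$. By weak consistency, these tests accept $\rho_{x+x^2}$ with probability tending to one. Moreover,

$$
E_x(\sigma)\ge\beta(\vec M,0,x),\qquad E_x(\rho_{-x})\ge\beta(\vec M,-x,2x).
$$

After division by $x^2$, the lower limits of these quantities are at least $\alpha$ and $4\gamma_K$, respectively.

Put $e(t)=\liminf_x x^{-2}E_x(\rho_{x+x^2}^{(t)})$. We apply (2) to the states $\rho^{(t)}_{x+x^2}$ and $\rho_{-x}$, whose difference is $x(X^{(t)}+X)+o(x)$. Take $u=v/\kappa(B)$ with $0<v<1$. Every denominator in Lemma 6 is then at least $1-v$, so

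$$
4\gamma_K\le\frac{\kappa(B)e(t)}{v}+\frac{2N(t)^2}{1-v}.
$$

The infimum of the right side over $v$ is $\big(\sqrt{\kappa(B)e(t)}+\sqrt2N(t)\big)^2$. Therefore

$$
e(t)\ge\frac2{\kappa(B)}\big(\sqrt{2\gamma_K}-N(t)\big)_+^2 .
$$

Apply Lemma 5 with $\rho=\rho_{x+x^2}$ and divide by $x^2$. Since $x^{-2}D(x+x^2)\to\tilde J/2$, Fatou's lemma gives (3). ∎

*Proof of the upper bounds in Theorems 2 and 3.* Put $A=\sqrt{2\gamma_K}\le\sqrt{\tilde J}$. If $\alpha=\tilde J/2$, the integral in (3) vanishes, so $A^2\le H$.

Now suppose that $\alpha\ge(1-\delta)\tilde J/2$, and fix $t$. If $A\le2N(t)$, then $\gamma_K\le2N(t)^2$. Otherwise $B>0$. The function $N$ is Lipschitz with constant $B\sqrt{\tilde J}/2$, so

$$
N(t')\le\frac{3A}4\quad\text{for}\quad|t'-t|\le\frac{A}{2B\sqrt{\tilde J}} .
$$

On this interval $\sinh^2\pi t'\le Ce^{2\pi|t|}$. Hence (3) gives $A^3\le C\delta e^{2\pi|t|}$. In both cases,

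$$
\gamma_K\le C\big\{N(t)^2+(\delta e^{2\pi|t|})^{2/3}\big\}.
$$

It remains to take the infimum over $t$. ∎

Hayashi observed that his collective measurement does not separate the points of the equatorial family [1, Remark 4]. The next statement shows that every optimal estimator inherits this defect at the level of exponents.

**Corollary 8.** *In Example 1, let a weakly consistent estimator satisfy $\beta(\vec M,0,\epsilon)=D(\epsilon)$ for all $0<\epsilon<1$, as in [1, Theorem 13]. Then $\beta(\vec M,\theta,\epsilon)=0$ whenever $0<\epsilon<2|\theta|$.*

*Proof.* Choose $\epsilon_n\to0$ so slowly that $T_n=M^n\{|\hat\theta+\theta|\le\epsilon_n\}$ accepts $\rho_{-\theta}$ with probability tending to one. The hypothesis gives $E(\sigma)\ge D(-\theta)$. By Lemma 5 and continuity, $E$ vanishes on the modular orbit of $\rho_{-\theta}$, which contains $\rho_\theta$. For large $n$, acceptance implies $|\hat\theta-\theta|>\epsilon$. ∎

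## 6. Attainability of the bounds

### 6.1. Common ingredients

Both constructions form a preliminary estimate and then move it towards $0$ unless a universal likelihood ratio supports it.

**The pilot estimate.** Let $du$ be the uniform probability measure on the unit sphere $\mathbb S$ of $\mathcal H$. Measure each copy with the POVM $d\,|u\rangle\langle u|\,du$, and put

$$
W=\frac1n\sum_{l=1}^n\big((d+1)|u_l\rangle\langle u_l|-I\big)-\sigma .
$$

The mean of $W$ is $\rho_\theta-\sigma$. Hoeffding's inequality, applied to its entries, gives

$$
\mathrm P_\theta\{\|W-(\rho_\theta-\sigma)\|\ge x\}\le Ce^{-cnx^2}. \tag{4}
$$

The *pilot estimate* $\check\theta$ is the smallest minimizer of $\|W+\sigma-\rho_\theta\|$. By compactness and injectivity, its error probability at each fixed tolerance decays exponentially, uniformly in $\theta$.

**Clipping.** We have $D'(\theta)=\operatorname{Tr}\rho_\theta'(\log\rho_\theta-\log\sigma)=\tilde J\theta+o(\theta)$. Choose $\theta_*>0$ so small that $[-\theta_*,\theta_*]\subset\Theta$ and $D'(\theta)/\theta\ge\tilde J/2$ there. For real $Y$ and $y$, let $[Y]_y$ be the point nearest to $Y$ in the interval

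$$
\{\theta:\ |\theta|\le\theta_*,\ D(\theta)\le\max(y,0)\}.
$$

Write $\theta_\epsilon=\theta-\epsilon\operatorname{sgn}\theta$. Since this interval contains $0$, we have, for $|\theta|\le\theta_*$,

$$
|[Y]_y|>\epsilon\ \Longrightarrow\ y\ge\min\{D(\epsilon),D(-\epsilon)\}, \tag{5}
$$

$$
|[Y]_y-\theta|>\epsilon\ \Longrightarrow\ |Y-\theta|>\epsilon\ \text{ or }\ \big(|\theta|>\epsilon\text{ and }y<D(\theta_\epsilon)\big). \tag{6}
$$

**The likelihood ratio.** For a partition $\lambda$ of $n$, let $P_\lambda$ be the corresponding isotypic projection for the permutation action on $\mathcal H^{\otimes n}$. Define

$$
\omega_n=\sum_\lambda\prod_j(\lambda_j/n)^{\lambda_j}\,P_\lambda,\qquad L_n=\log\omega_n-\log\sigma^{\otimes n}.
$$

The operator $\omega_n$ commutes with every permutation-invariant operator. This observable comes from Hayashi's universal Stein test [17]. The proof of the next lemma, given in Appendix B, follows the universal state method of [18].

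**Lemma 9.** *We have $\operatorname{Tr}\sigma^{\otimes n}e^{L_n}\le(n+1)^{d^2}$. For $0<\epsilon<|\theta|\le\theta_*$, the exponent $\Lambda(\theta,\epsilon)$ of $\mathrm P_\theta\{L_n\le nD(\theta_\epsilon)\}$ is positive. For each fixed $K>1$,*

$$
\Lambda(\theta,\epsilon)\ge(a/2-o(1))\,\epsilon^2\quad\text{as }\epsilon\to0,\text{ uniformly for }\epsilon<|\theta|\le K\epsilon,
$$

*where $a=\tilde J/c_B$. If $B\le2\sqrt3$, this also holds with $a=J_c$.*

### 6.2. Exact attainment of the KMB bound

Define

$$
\|A\|_*^2=\sum_{j,k}\frac{|A_{jk}|^2}{\max(p_j,p_k)},\qquad H_*=\inf_t\tfrac14\|X+X^{(t)}\|_*^2 .
$$

This norm is also invariant under the flow. Since $m_{jk}\max(p_j,p_k)\le c_B$, we have $H_*\ge\max\{J_c,H/c_B\}$.

Keyl's measurement [7] is a permutation-invariant, unitarily covariant POVM whose outcome $\hat\tau$ is a consistent estimate of the state. Appendix C derives the following from his large deviation theorem.

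**Lemma 10.** *As $\rho\to\sigma$ and $x\to0$, the exponent of $\mathrm P_\rho\{\|\hat\tau-\rho\|_*\ge x\}$ is at least $(1/2-o(1))x^2$.*

**Proposition 11.** *Let $0<h<\sqrt{H_*}$, and let $a$ be as in Lemma 9. The estimator $\vec M_h$ constructed below is weakly consistent and satisfies $\alpha=\tilde J/2$. Moreover, $2\gamma_K\ge h^2$ for $K\le1$, and $2\gamma_K\ge\min\{h^2,a\}$ for every $K$.*

**[Construction of $\vec M_h$]:** After decreasing $\theta_*$, we have

$$
\|\rho_\theta^{(t)}-\rho_{\theta'}\|_*\ge h|\theta-\theta'|\qquad(t\in\mathbb R,\ |\theta|,|\theta'|\le\theta_*). \tag{7}
$$

To see this, suppose first that $\theta$ and $\theta'$ have the same sign. The left side is at least the difference between $\|\rho_\theta-\sigma\|_*$ and $\|\rho_{\theta'}-\sigma\|_*$. The derivative of this distance with respect to $|\theta|$ tends to $\|X\|_*>h$ at the origin.

If the signs are opposite, then, uniformly in $t$,

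$$
\rho_\theta^{(t)}-\rho_{\theta'}=\theta X^{(t)}-\theta'X+o(|\theta-\theta'|).
$$

The main term is $\theta-\theta'$ times a convex combination of $X^{(t)}$ and $X$. These two vectors have equal length, so their shortest convex combination is the midpoint. This proves (7).

By (7), the McShane extension

$$
F(\tau)=\inf_{t\in\mathbb R,\ |\theta|\le\theta_*}\big\{\theta+h^{-1}\|\tau-\rho_\theta^{(t)}\|_*\big\}
$$

satisfies $F(\rho_\theta)=\theta$ for $|\theta|\le\theta_*$. It is $h^{-1}$-Lipschitz and invariant under the flow. Choose $r_*>0$ such that $\|\rho_\theta-\sigma\|_*\le r_*$ implies $|\theta|<\theta_*$.

Use $\lceil\sqrt n\rceil$ copies for $\check\theta$. This does not change the exponents obtained from the remaining copies, whose number we again denote by $n$.

The POVM of the pair $(F(\hat\tau),\|\hat\tau-\sigma\|_*)$ is invariant under permutations and under the flow. It therefore commutes with $\omega_n$ and $\sigma^{\otimes n}$, and we measure it jointly with $L_n$. If $\|\hat\tau-\sigma\|_*\le r_*$, the estimate is $[F(\hat\tau)]_{L_n/n}$. Otherwise it is $\check\theta$. ∎

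*Proof of Proposition 11.* For $|\theta|\le\theta_*$, both candidate estimates are consistent, by (6) and Lemma 9. For other $\theta$, the pilot is selected with probability tending to one. This proves weak consistency.

For $\theta$ near $0$, the probability of selecting the pilot has exponent bounded below by a positive constant. It therefore does not affect $\alpha$ or $\gamma_K$. By Lemma 9 and Markov's inequality, $\mathrm P_0\{L_n\ge ny\}$ has exponent at least $y$. Hence (5) gives $\alpha=\tilde J/2$.

In (6), the first event implies $\|\hat\tau-\rho_\theta\|_*\ge h\epsilon$ and is bounded by Lemma 10. The second is bounded by Lemma 9, and it is absent when $K\le1$. ∎

Letting $h\uparrow\sqrt{H_*}$ proves the lower bounds in Theorem 3. If $H_*=0$, those bounds assert only that some weakly consistent estimator has $\alpha=\tilde J/2$. For this, replace $F(\hat\tau)$ by $\check\theta$ in the construction.

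### 6.3. Approximate attainment of the KMB bound

It remains to prove the lower bound in Theorem 2. If $H>0$, it follows from Theorem 3, because $\Phi\le\tilde J+1$. So assume $H=0$. Then $X$ does not commute with $\sigma$, and $B>0$. Rescale $\theta$ so that $\tilde J=\|X\|^2=1$. This changes $\Gamma_K$ and $\Phi$ only by bounded factors.

**Proposition 12.** *Let $0<\eta\le1/10$ and $0<\delta\le1/2$. Suppose that*

$$
\eta^3e^{-2\pi|t|}\le\delta\quad\text{whenever}\quad N(t)\le3\eta. \tag{8}
$$

*Then there is a weakly consistent estimator $\vec M_{\eta,\delta}$ with $\alpha\ge(1-C\delta)/2$ and $\gamma_K\ge c\eta^2$ for every $K$.*

*Proof of the lower bound in Theorem 2.* Given $0<\delta_0\le1$, put $\Phi=\Phi(\delta_0)\in(0,2]$. For a small constant $c_1$, set $\eta=c_1\sqrt\Phi$ and $\delta=3c_1^3\delta_0$.

If $N(t)\le3\eta$, then $N(t)^2\le\Phi/2$. The definition of $\Phi$ then gives $\delta_0e^{2\pi|t|}\ge(\Phi/2)^{3/2}$, which implies (8). For sufficiently small $c_1$, Proposition 12 yields $\alpha\ge(1-\delta_0)/2$ and $\gamma_K\ge c\Phi$. ∎

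To prove Proposition 12, we measure the sign of $\theta$ while disturbing $L_n$ very little. For this we dilate the measurement of $W$. Define an isometry $V:\mathcal H^{\otimes n}\to L^2(\mathbb S^n)$ and a unitary group $U_t$ by

$$
(V\psi)(u_1,\dots,u_n)=d^{n/2}\langle u_1\otimes\cdots\otimes u_n|\psi\rangle,
$$

$$
(U_tf)(u_1,\dots,u_n)=f(\sigma^{it}u_1,\dots,\sigma^{it}u_n).
$$

Define $\omega_n$ on $L^2(\mathbb S^n)$ by the same formula as before, and define $L'$ by $e^{itL'}=\omega_n^{it}U_t$. Since $U_t$ is part of a torus action, $L'$ has an orthonormal basis of eigenvectors. Functions of $W$ act by multiplication and commute with permutations. Consequently,

$$
L'V=VL_n,\qquad e^{itL'}f(W)e^{-itL'}=f(W^{(t)}). \tag{9}
$$

In particular, $R=\|W\|$ commutes with $L'$. Put $\hat W=W/R$. The next lemma is proved in Appendix D.

**Lemma 13.** *Under (8), there are functions $q_+,q_-$ of $W$ with the following properties.*

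1. *We have $|q_+|^2+|q_-|^2=1$. Where $\|\hat W\mp X\|\le\eta$, we have $|q_\mp|^2\le e^{-n\eta^2R^2}$.*
2. *For all $\psi$, we have $\|e^{L'/2}q_\pm V\psi\|_2\le\|e^{L_n/2}\psi\|_2$.*
3. *For $R_0,\Delta>0$, there are functions $0\le\chi_\pm\le1$ of $W$, equal to $1$ where $\|\hat W\mp X\|\le\eta$ and $R\le R_0$, such that for every real $\ell$,*

$$
\big\|1\{L'\le\ell\}\,q_\pm\chi_\pm\,1\{L'\ge\ell+\Delta\}\big\|_\infty\le C\exp\Big(C_0\eta\delta nR_0^2-\frac{\eta\Delta}{9B}\Big).
$$

*The constant $C_0$ depends only on the family.*

**[Construction of $\vec M_{\eta,\delta}$]:** Put $\nu(\theta)=\|\rho_\theta-\sigma\|$. Decrease $\theta_*$ so that, for $0<|\theta|\le\theta_*$,

$$
\|\rho_\theta-\sigma-\theta X\|\le\eta|\theta|/8,\qquad \nu'(\theta)\operatorname{sgn}\theta\ge1/2 .
$$

Use $\lceil\delta n\rceil$ copies for $\check\theta$, and output $\check\theta$ if $|\check\theta|>\theta_*/2$. We again write $n$ for the number of remaining copies, so the exponents below are to be multiplied by $1-\delta$.

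If $|\check\theta|\le\theta_*/2$, apply the instrument with Kraus operators $q_\pm V$, and then measure $R$ and $L'$. Given the sign $\pm$, let $Y\in\pm[0,\theta_*]$ minimize $|\nu(Y)-R|$. Output $[Y]_y$, where

$$
y=L'/n+C_1\delta R^2,\qquad C_1=144BC_0 .
$$

The term $C_1\delta R^2$ compensates for the decrease of $L'$ caused by the instrument. ∎

*Proof of Proposition 12.* The pilot ensures consistency for $|\theta|>\theta_*$. For $|\theta|\le\theta_*/4$, the probability of selecting it has exponent bounded below by a positive constant. It therefore suffices to study $[Y]_y$ for $|\theta|\le\theta_*$. The instrument does not change the distribution of $R$, so (4) applies to $R$.

*The exponent at $0$.* Let $x>0$, and let $C_2$ be a large constant. Lemma 13(2), Lemma 9 and (4) give

$$
\begin{aligned}
\mathrm P_0\{y\ge x\}&\le\mathrm P_0\{L'\ge n(1-C_2\delta)x\}+\mathrm P_0\{C_1R^2\ge C_2x\}\\
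&\le2(n+1)^{d^2}e^{-n(1-C_2\delta)x}+Ce^{-nx}.
\end{aligned}
$$

By (5), $\alpha\ge(1-C\delta)/2$.

*The first event in (6).* We treat $\theta\ge0$; the other sign is handled in the same way. For $\theta>0$, let

$$
\mathcal G=\{\|W-\theta X\|\le\eta\theta/4\}.
$$

On $\mathcal G$ we have $\theta/2\le R\le2\theta$ and $\|\hat W-X\|\le\eta$. By (4) and Lemma 13(1),

$$
\mathrm P_\theta(\mathcal G^c)+\mathrm P_\theta\{\text{the sign is }-\}\le Ce^{-cn\eta^2\theta^2}. \tag{10}
$$

Suppose that $|Y-\theta|>\epsilon$. There are three cases.

- If the sign is $+$, then $|R-\nu(\theta)|\ge\epsilon/2$, and (4) applies.
- If the sign is $-$ and $\theta\le\epsilon/5$, then $R\ge\nu(Y)\ge2\epsilon/5$ and $\nu(\theta)\le\epsilon/4$. Again (4) applies.
- If the sign is $-$ and $\theta>\epsilon/5$, then (10) applies.

Thus this event has exponent at least $c\eta^2\epsilon^2$.

*The second event in (6).* Here $\theta>\epsilon$. By (10), we may assume that the sign is $+$ and $R\ge\theta/2$. Then $y<D(\theta-\epsilon)$ implies

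$$
L'\le\ell:=n\big(D(\theta-\epsilon)-C_1\delta\theta^2/4\big).
$$

Apply Lemma 13(3) with $R_0=2\theta$ and

$$
\Delta=nD(\theta-\epsilon/2)-\ell\ge n\big(\epsilon^2/16+C_1\delta\theta^2/4\big).
$$

By the choice of $C_1$, the terms containing $\delta\theta^2$ cancel in the resulting bound.

Put $\Psi=V(\rho_\theta^{1/2})^{\otimes n}$, and decompose it as

$$
\Psi=(1-\chi_+)\Psi+\chi_+1\{L'\ge\ell+\Delta\}\Psi+\chi_+1\{L'<\ell+\Delta\}\Psi .
$$

The triangle inequality and (9) give

$$
\|1\{L'\le\ell\}q_+\Psi\|_2\le\mathrm P_\theta(\mathcal G^c)^{1/2}+Ce^{-n\eta\epsilon^2/(144B)}+\mathrm P_\theta\{L_n\le nD(\theta-\epsilon/2)\}^{1/2}.
$$

The square of the left side is the probability that the sign is $+$ and $L'\le\ell$. Hence the second event has exponent at least $\min\{c\eta^2\epsilon^2,\Lambda(\theta,\epsilon/2)\}$.

By Lemma 9, all these exponents are positive, which proves weak consistency. The same lemma gives $\gamma_K\ge c\eta^2$, with $c$ independent of $K$. ∎

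## Conclusions

A test that attains the relative entropy exponent cannot reject the modular orbit of its null state at an exponential rate. When that orbit approaches the opposite side of the family, superefficiency conflicts with determining the sign of the parameter. Theorem 2 shows that, for regular full-rank families in finite dimension, this conflict accounts for the whole trade-off up to constant factors.

We have not determined the sharp constants for $\delta>0$. The exact value of $\Gamma_K(0)$ also remains open when $H>J_c$, and for qubits with $J_c>0$, $K>1$ and $B>2\sqrt3$.

## Appendix A. Proof of Lemma 6

The case $s=0$ is the usual expansion of the relative entropy [1]. Let $s\ne0$, put $A=\rho-\tau$, and work in an eigenbasis of $\tau$, with eigenvalues $q_j$.

Expand $\operatorname{Tr}f(\tau^{1+s}+\tau^{s/2}A\tau^{s/2})$ for $f(x)=x^{1/(1+s)}$. The constant term is $1$, and the linear term is $\operatorname{Tr}A/(1+s)=0$. The quadratic term is

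$$
\frac12\sum_{j,k}(q_jq_k)^s|A_{jk}|^2\,\frac{f'(q_j^{1+s})-f'(q_k^{1+s})}{q_j^{1+s}-q_k^{1+s}}.
$$

Therefore

$$
D_s(\rho\|\tau)=\frac1{2s}\sum_{j,k}|A_{jk}|^2\,\frac{q_j^s-q_k^s}{q_j^{1+s}-q_k^{1+s}}+O(\|A\|^3).
$$

Since $D_s$ is smooth on pairs of full-rank states, the remainder is uniform near $\sigma$ and the quadratic form is continuous in $\tau$. At $\tau=\sigma$, with $b=b_{jk}$,

$$
\frac1s\,\frac{p_j^s-p_k^s}{p_j^{1+s}-p_k^{1+s}}
=\frac{\sinh(sb/2)}{s\sqrt{p_jp_k}\,\sinh((1+s)b/2)}
=\frac{m_{jk}}{\kappa(sb)+s\kappa(b)}>0 .
$$

Coinciding eigenvalues are handled by continuity. ∎

## Appendix B. Proof of Lemma 9

We use two standard consequences of Schur–Weyl duality. If a state $\tau$ has eigenvalues $q_1\ge\dots\ge q_d$, the largest eigenvalue of $\tau^{\otimes n}$ on the range of $P_\lambda$ is $\prod_jq_j^{\lambda_j}$. Also,

$$
\operatorname{Tr}P_\lambda\le(n+1)^{d(d-1)/2}\prod_j(n/\lambda_j)^{\lambda_j}.
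$$

At most $(n+1)^d$ partitions occur. Hence $\tau^{\otimes n}\le\omega_n$, and $\operatorname{Tr}\sigma^{\otimes n}e^{L_n}=\operatorname{Tr}\omega_n\le(n+1)^{d^2}$.

Let $s>0$ and $A=\sigma^{s/2}\rho_\theta\sigma^{s/2}$, and take $\tau\propto A^{1/(1+s)}$. Since $\omega_n$ commutes with $\tau^{\otimes n}$,

$$
\operatorname{Tr}\rho_\theta^{\otimes n}e^{-sL_n}=\operatorname{Tr}A^{\otimes n}\omega_n^{-s}\le(\operatorname{Tr}A\tau^{-s})^n=e^{-nsD_s(\rho_\theta\|\sigma)}.
$$

Markov's inequality gives

$$
\Lambda(\theta,\epsilon)\ge s\big(D_s(\rho_\theta\|\sigma)-D(\theta_\epsilon)\big). \tag{11}
$$

This is positive for small $s$, because $D(\theta)>D(\theta_\epsilon)$.

For the uniform estimate, it suffices to consider sequences with $\epsilon\to0$ and $|\theta|/\epsilon\to x\in[1,K]$. By Lemma 6, the right side of (11), divided by $\epsilon^2$, tends to

$$
\tfrac12\big(G(s)x^2-s\tilde J(x-1)^2\big),\qquad
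G(s)=\sum_{j,k}\frac{s\,m_{jk}|X_{jk}|^2}{\kappa(sb_{jk})+s\kappa(b_{jk})}. \tag{12}
$$

We may assume $a>0$. It is enough to prove

$$
G(s)\ge\frac{as\tilde J}{a+s\tilde J}\qquad(s>0). \tag{13}
$$

Indeed, the limit in (12) is then at least $a/2$ when $s\tilde J=a/(x-1)$. For $x=1$, let $s\to\infty$.

The inequality $\kappa(b)\le1+|b|/2$ gives $G(s)\ge s\tilde J/(1+sc_B)$. This is (13) with $a=\tilde J/c_B$.

If $B\le2\sqrt3$, the inequality $\kappa(b)\le1+b^2/12$ bounds every denominator in (12) by $(1+s)^2$. The denominators with $b_{jk}=0$ equal $1+s$. Thus

$$
G(s)\ge\frac{s^2J_c+s\tilde J}{(1+s)^2}\ge\min_v\big\{J_c(1-v)^2+s\tilde Jv^2\big\}=\frac{J_c\,s\tilde J}{J_c+s\tilde J}.
$$

This is (13) with $a=J_c$. ∎

## Appendix C. Proof of Lemma 10

Let $\tau$ have eigenvalues $q_1\ge\dots\ge q_d$, and set $q_{d+1}=0$. Let $\rho_{[l]}$ be the leading $l\times l$ block of $\rho$ in a corresponding eigenbasis of $\tau$. Define

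$$
\mathcal I(\tau\|\rho)=\sum_jq_j\log q_j-\sum_l(q_l-q_{l+1})\log\det\rho_{[l]} .
$$

Keyl's theorem [7, Theorem 3.2] states that, for a closed set of states $\mathcal A$, the exponent of $\mathrm P_\rho\{\hat\tau\in\mathcal A\}$ is at least $\inf_{\tau\in\mathcal A}\mathcal I(\tau\|\rho)$. For $\rho>0$, the function $\mathcal I(\cdot\|\rho)$ is continuous and vanishes only at $\rho$; see also [19, Proposition 3.4].

If $\rho\le a\sigma$, the formula gives $\mathcal I(\tau\|\rho)\ge\mathcal I(\tau\|\sigma)-\log a$. Hence, as $\rho\to\sigma$, the rate stays bounded away from zero outside any fixed neighbourhood of $\sigma$.

For $\tau$ near $\sigma$, put $A=\rho-\tau$. Then

$$
\log\det\rho_{[l]}=\sum_{j\le l}\Big(\log q_j+\frac{A_{jj}}{q_j}\Big)-\frac12\sum_{j,k\le l}\frac{|A_{jk}|^2}{q_jq_k}+O(\|A\|^3).
$$

Summing over $l$ and using $\operatorname{Tr}A=0$ gives

$$
\mathcal I(\tau\|\rho)=\frac12\sum_{j,k}\frac{|A_{jk}|^2}{\max(q_j,q_k)}+O(\|A\|^3).
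$$

This quadratic form is a continuous function of the commuting operators of left and right multiplication by $\tau$. It therefore tends to $\frac12\|\cdot\|_*^2$ as $\tau\to\sigma$, even when $\sigma$ is degenerate. ∎

## Appendix D. Proof of Lemma 13

We prescribe $|q_\pm|$ and choose the phases by the classical outer function construction, carried out along each orbit of the flow.

**Definition of the functions and property 1.** Put

$$
f(W)=\begin{cases}1-\frac12e^{-n\eta^2R^2}&\text{if }\|\hat W-X\|\le4\eta,\\[2pt] \frac12e^{-n\eta^2R^2}&\text{if }\|\hat W+X\|\le4\eta,\\[2pt] \frac12&\text{otherwise.}\end{cases}
$$

Then $f(W)+f(-W)=1$. Let $g=-\frac12\log f\ge0$. For $-1/2<\operatorname{Im}z<0$, define

$$
Z(W,z)=\int_{\mathbb R}\frac{2i\,g(W^{(t)})}{\sinh2\pi(t-z)}\,dt .
$$

With $t-z=x+iy$, the real part of the kernel is

$$
\frac{2\cosh2\pi x\,\sin2\pi y}{\sinh^22\pi x+\sin^22\pi y}. \tag{14}
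$$

The substitution $x\mapsto\sinh2\pi x$ turns (14) into the Poisson kernel of the half-plane. It is therefore positive, has integral $1$, and is an approximate identity as $y\downarrow0$. The imaginary part of the kernel is odd in $x$.

It follows that $e^{-Z(W,z)}$ is analytic in the strip and bounded by $1$. Also, $Z(W,z+t)=Z(W^{(t)},z)$. By Fatou's boundary theorem, the limit

$$
q(W)=\lim_{y\downarrow0}e^{-Z(W,-iy)}
$$

exists and satisfies $|q|^2=f$ at almost every time along every orbit. The flow preserves the measure on $\mathbb S^n$. By Fubini's theorem, $q_\pm=q(\pm W)$ are thus defined almost everywhere and satisfy property 1.

We prove the remaining properties for $q_+$. The proofs for $q_-$ are the same.

**Property 2.** Let $\psi_1,\psi_2$ be eigenvectors of $L'$ with eigenvalues $\ell_1,\ell_2$. By (9), analyticity and dominated convergence,

$$
\langle\psi_1|e^{-Z(W,z)}\psi_2\rangle=e^{iz(\ell_1-\ell_2)}\langle\psi_1|q_+\psi_2\rangle .
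$$

Take $z=-is/2$ with $0<s<1$. The vector $V\psi$ is a finite sum of eigenvectors, so

$$
e^{sL'/2}q_+V\psi=e^{-Z(W,-is/2)}\,Ve^{sL_n/2}\psi .
$$

The right side has norm at most $\|e^{sL_n/2}\psi\|_2$. Letting $s\uparrow1$ and using Fatou's lemma proves property 2.

**A local analytic bound.** Let $\mathcal T=\{t:N(t)\le3\eta\}$. This set avoids $[-1/B,1/B]$, where $N\ge1/2$. If $t,t'\in\mathcal T$, then $\|X^{(t-t')}-X\|\le12\eta$. Since $X$ does not commute with $\sigma$, we have $\|X^{(s)}-X\|\ge c|s|$ for $|s|\le1/B$. Hence $\mathcal T$ meets every unit interval in measure at most $C\eta$. By (8),

$$
\int_{\mathcal T}e^{-2\pi|t|}\,dt\le C\eta\sup_{t\in\mathcal T}e^{-2\pi|t|}\le C\delta/\eta^2. \tag{15}
$$

Suppose that $\|\hat W-X\|\le2\eta$. Then $g(W^{(t)})=g(W)$ for $|t|\le2\eta/B$. For every $t$, the inequality $\|\hat W^{(t)}+X\|\le4\eta$ implies $t\in\mathcal T$. Therefore

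$$
|g(W^{(t)})-g(W)|\le1+n\eta^2R^2\,1_{\mathcal T}(t).
$$

The kernel has integral $1$, so

$$
Z(W,z)=g(W)+\int_{|t|\ge2\eta/B}\frac{2i\,\big(g(W^{(t)})-g(W)\big)}{\sinh2\pi(t-z)}\,dt .
$$

This formula continues $Z$ analytically to the disc $|z|\le\eta/B$. There, and for $|t|\ge2\eta/B$, the modulus of (14) is at most $C\eta(1+t^{-2})e^{-2\pi|t|}$. Together with (15), this gives

$$
|e^{-Z(W,z)}|\le S:=Ce^{C_0\eta\delta nR_0^2}\qquad(|z|\le\eta/B,\ R\le R_0). \tag{16}
$$

**Property 3.** Put $m=\lfloor\eta\Delta/(9B)\rfloor$. If $m=0$, take $\chi_+=1$. Otherwise we use the standard cutoff obtained by repeated averaging [20, section 1.3]. Let $\zeta_1,\dots,\zeta_m$ be independent and uniform on $[-\eta/(2Bm),\eta/(2Bm)]$, and define

$$
\chi_+(W)=1\{R\le R_0\}\ \Pr\big\{\|\hat W^{(\zeta_1+\dots+\zeta_m)}-X\|\le3\eta/2\big\}.
$$

This function equals $1$ on the required set and vanishes unless $\|\hat W-X\|\le2\eta$. Along the flow, its derivative of order $m-1$ is Lipschitz. Its derivative of order $j\le m$ is bounded by $(2Bm/\eta)^j$, almost everywhere when $j=m$.

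On the support of $\chi_+$, Cauchy's estimate and (16) bound the $j$th derivative of $q_+$ along the flow by $(Bm/\eta)^jS$. Let $w$ be the $m$th derivative of $q_+\chi_+$ along the flow. Leibniz's rule gives

$$
\|w\|_\infty\le(3Bm/\eta)^mS .
$$

By (9), $\langle\psi_1|w\psi_2\rangle=(i(\ell_1-\ell_2))^m\langle\psi_1|q_+\chi_+\psi_2\rangle$ for eigenvectors as above. Put $\Pi_1=1\{L'\le\ell\}$ and $\Pi_2=1\{L'\ge\ell+\Delta\}$. Comparing matrix elements shows that

$$
\Pi_1q_+\chi_+\Pi_2=\frac{i^m}{(m-1)!}\int_0^\infty s^{m-1}\,e^{s(L'-\ell)}\Pi_1\,w\,\Pi_2e^{-s(L'-\ell)}\,ds .
$$

The norm of the right side is at most

$$
\Delta^{-m}\|w\|_\infty\le3^{-m}S\le eS\,e^{-\eta\Delta/(9B)},
$$

which proves property 3. ∎
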